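# Limits of Stepsize Adaptation in Distributed Exact-Penalty Dispatch for Lossy Microgrids

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much the choice of stepsize can accelerate the distributed dispatch algorithm of Zholbaryssov, Fooladivanda and Domínguez-García, when every link delivers at least one packet in any $B$ iterations. A constant stepsize reaches accuracy $\epsilon$ in the penalized cost after $O(B/\epsilon^2)$ iterations. We construct a fixed 51-bus graph, with a single line that loses a fraction of order $\epsilon$ of its flow, on which every bounded nonincreasing stepsize rule needs $\Omega(B/\epsilon^2)$ iterations under worst-case packet drops with $B\ge3$. The rule may know the instance and all the iterates, and may be nonmonotone if its total variation is at most a small multiple of $1/\epsilon$. In contrast, on radial or lossless networks, a quadratically decaying stepsize needs only $O(B/\epsilon)$ iterations for all Lipschitz convex costs, with a constant that grows rapidly with the network size. A two-bus example shows that bounded stepsizes cannot improve this order.

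*Keywords:* distributed algorithms, economic dispatch, subgradient methods, adaptive stepsizes, lower bounds

## 1. Introduction

A microgrid that follows a regulation signal must redispatch its distributed energy resources (DERs) every few seconds, often over unreliable communication links. The authors in [1] address this task by moving the network constraints into the cost and applying a distributed subgradient method of the type studied in [2]. They also propose a rule that shrinks the stepsize in response to the largest flow imbalance, and report that it outperforms constant and diminishing stepsizes in simulations. In this paper, we ask how far the worst-case performance of their algorithm can be improved by rules of this kind.

Existing lower bounds do not settle this question. Those that cover all subgradient-type methods (see, e.g., [3–5]) use a dimension that grows with $1/\epsilon$. This is unavoidable, since cutting-plane methods converge linearly in fixed dimension. The fixed-dimension bounds that we know of (see, e.g., [6]) concern prescribed schedules or one specific rule. On the positive side, linearly decaying stepsizes give last-iterate error $O(1/\sqrt T)$ after $T$ iterations [7]. Faster rates are known under error bounds (see, e.g., [8, 9]), but their constants depend on the costs and deteriorate when marginal costs are nearly tied.

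In this work, we show that the answer depends on the losses around the loops of the network. We proceed in three steps.

First, we prove a lower bound of order $B/\epsilon^2$ on one fixed graph, with one line whose loss is of order $\epsilon$ (Proposition 2). It holds for worst-case drops with $B\ge 3$, and for all bounded stepsize sequences whose variation is at most a small multiple of $1/\epsilon$. This class contains the three rules tested in [1]. None of its members improves on the worst-case order of a tuned constant stepsize.

Second, we show that, for any fixed line gains, a quadratically decaying stepsize gives error $O(B/T)$ without smoothness or an error bound (Proposition 3). On radial and lossless networks, the constant is uniform over gains bounded away from zero.

Finally, we show that $B/\epsilon$ iterations are necessary, up to a constant, already on two buses (Proposition 4).

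For the first step, we view the algorithm as a chip-firing process [10] driven by the lossy Laplacian of the network (see, e.g., [11]). For the second, we show that the iterates stay close to the subgradient flow. Such an estimate is known for polyhedral functions, with a constant depending on the function [12], and it fails for general convex functions [13]. We obtain a constant independent of the costs by borrowing a Lyapunov construction from the theory of polyhedral hysteresis and Skorokhod maps [14, 15].

## 2. Preliminaries

In this section, we recall the model and the algorithm of [1], and define the stepsize rules under study.

### 2.1. Physical Layer

The network is a connected graph with $n$ buses, $\ell$ oriented lines and diameter $\delta$. Line $(i,j)$ has gain $\alpha_{ij}\in(0,1]$: when $\phi_{ij}$ leaves bus $i$, the amount $\alpha_{ij}\phi_{ij}$ reaches bus $j$. Let $\underline\alpha$ be the smallest gain. With $P_i$ denoting the net injection, the flow balance of bus $i$ is

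$$b_i(P,\phi)=P_i-\sum_{(i,j)}\phi_{ij}+\sum_{(l,i)}\alpha_{li}\phi_{li}.$$

### 2.2. Penalized Economic Dispatch

The dispatch problem is to minimize $\sum_i f_i(P_i)$ subject to $b=0$, $\underline P\le P\le\overline P$ and $\underline\phi\le\phi\le\overline\phi$. Each $f_i$ is nonnegative, convex and $L$-Lipschitz on $\mathbb R$. The algorithm finally adopted in [1] minimizes $F=\sum_iF_i$, where

$$F_i=f_i(P_i)+\gamma[-b_i]^++\mu\big([P_i-\overline P_i]^++[\underline P_i-P_i]^+\big)+\lambda\sum_{e\ni i}\big([\phi_e-\overline\phi_e]^++[\underline\phi_e-\phi_e]^+\big).$$

As in [1], the parameters are positive and $\Lambda:=\lambda/\gamma>1$. The subgradient of $[\cdot]^+$ at zero is taken to be zero. We write $F^*=\min F$.

### 2.3. Cyber Layer

Bus $i$ stores $P_i[k]$ and a copy $\phi_e^{(i)}[k]$ of each incident flow. The two copies of a flow are initially equal. At iteration $k$, the bus evaluates a subgradient of $F_i$ at its own variables and adds $-s[k]$ times this subgradient to them. Let $\Delta_e^{(i)}[k]$ be the resulting increment of its copy.

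The copies are reconciled by the acknowledgement scheme in [1, Eqs. (30)–(37)]. An *exchange* on $e=(i,j)$ starts at an iteration $k^*$ at which a packet from $i$ reaches $j$, provided that the previous exchange is complete. At that iteration, bus $j$ additionally adds $\frac12(\phi_e^{(i)}[k^*]-\phi_e^{(j)}[k^*])$ to its copy. Bus $i$ subtracts the same amount when the reply arrives, which completes the exchange. In each direction, at least one packet is delivered in any $B$ consecutive iterations.

Define the mean flow

$$\phi_e[k]=\phi_e[0]+\tfrac12\sum_{t<k}\big(\Delta_e^{(i)}[t]+\Delta_e^{(j)}[t]\big).\tag{1}$$

It equals the average of the two copies whenever no exchange is pending. Hence, for either endpoint $i$,

$$\phi_e^{(i)}[k]=\phi_e[k^*]+\sum_{t=k^*}^{k-1}\Delta_e^{(i)}[t],\qquad k-k^*\le3B.\tag{2}$$

Here, $k^*$ is the starting time of the last exchange that $i$ applied before iteration $k$, or zero if there is none.

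We use the coordinates $x=(P,\sqrt2\,\phi)\in\mathbb R^d$, where $d=n+\ell$. As in [1, Eq. (29)], accuracy is measured in the penalized cost, by $F(x[k])-F^*$. Let $D$ be the distance from $x[0]$ to a minimizer.

### 2.4. Stepsize Rules

Let $h_k=\gamma s[k]$. We call a stepsize sequence *bounded* if $0\le h_k\le1$ for all $k$. Any other cap can be reduced to this one by changing the unit of power. The *variation* of the sequence is

$$V_k=h_0+\sum_{t=1}^{k-1}|h_t-h_{t-1}|.$$

A bounded nonincreasing sequence has $V_k\le2$, and each restart adds at most $2$. Our lower bounds hold sequence by sequence, so they place no restriction on the information that a rule uses.

## 3. Worst-Case Convergence Over Time-Varying Communication Networks

In this section, we record the guarantee of a constant stepsize, show that one lossy line makes it unimprovable, and then improve it on radial and lossless networks.

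### 3.1. Constant Stepsize

Every term of $F$ depends on a single linear function of $x$. Thus,

$$F(x)=\sum_r\psi_r(a_r^\top x),\tag{3}$$

where the $\psi_r$ are convex, and the unit vectors $a_r$ depend only on the graph and the gains. Let $G$ be the sum of the Lipschitz constants of the $\psi_r$. It is bounded in terms of the graph, $L$, $\gamma$, $\lambda$ and $\mu$. By (1),

$$x[k+1]=x[k]-s[k]\sum_ry_r[k]a_r,\qquad y_r[k]\in\partial\psi_r(a_r^\top\tilde x_r[k]),\tag{4}$$

where $\tilde x_r[k]$ is obtained from $x[k]$ by substituting the copies held by the bus that owns term $r$. By (1) and (2), every point $x$ on the segment from $x[k]$ to $x[k+1]$ satisfies

$$\|\tilde x_r[k]-x\|\le G\sum_{t=\max(k-3B,0)}^{k}s[t].\tag{5}$$

The following estimate is standard (cf. [2]).

**Proposition 1.** *With $s[k]=1/(\gamma\sqrt{BT})$,*

$$\min_{k<T}F(x[k])-F^*\le\Big(\frac{\gamma D^2}2+\frac{9G^2}\gamma\Big)\sqrt{\frac BT}.$$

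*Proof.* Let $x^*$ be a minimizer at distance $D$ from $x[0]$, and let $g=\sum_ry_r[k]a_r$. By convexity and (5), $g^\top(x[k]-x^*)\ge F(x[k])-F^*-8BG^2s$. Expanding $\|x[k+1]-x^*\|^2$ and summing over $k$ bounds the average error by $D^2/(2sT)+9BG^2s$. □

### 3.2. A Single Lossy Line

Fix $c\in(0,1/4]$ and $\eta\in(0,1/4]$. We use the following instance.

- **Lines.** There is a triangle with lines $(1,2)$, $(2,3)$, $(1,3)$, and there are $48$ lines from bus $3$ to leaves. Line $(1,3)$ has gain $\alpha=1-\eta$. All other lines are lossless.
- **Costs.** Every bus has a DER with $f_i(P_i)=c\gamma[P_i-P_i^0]^+$. Here $(P_1^0,P_2^0,P_3^0)=(1,0,47)$, and $P_i^0=-1$ at the leaves.
- **Limits.** The leaf lines have upper limit $1$. All remaining line and DER limits are $\pm R$.
- **Initial point.** We take $P=P^0$, flow $1$ on $(1,3)$ and on the leaf lines, and flow $0$ on $(1,2)$ and $(2,3)$.

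Initially, bus $3$ has a deficit of $\eta$ and all other buses are balanced. Rerouting the flow of line $(1,3)$ through bus $2$ gives a feasible dispatch of cost zero, so $F^*=0$. For small $c$, the instance meets the condition on $\gamma$ in [1, Proposition 1].

The difficulty is the following. With a large stepsize, the leaves keep bouncing off their line limits. Bus $3$ then underestimates its exports and does not notice its deficit. A stepsize of order $\eta$ reveals the deficit, but then the flow moves around the triangle by only $O(\eta^2)$ per exchange.

**Proposition 2.** *There are constants $R$ and $C_0$, depending only on $\lambda/\gamma$, with the following property. For every $\eta\in(0,1/4]$ and $B\ge3$, there is an admissible packet-drop strategy, using only the current and past iterates, such that every bounded stepsize sequence satisfies*

$$F(x[k])-F^*\ge\frac{c\gamma\eta}2\qquad\text{whenever}\qquad k\le\frac B{4\eta^2}\quad\text{and}\quad V_k\le\frac1{C_0\eta}.$$

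*The same bound holds at every convex combination of $x[0],\dots,x[k]$.*

*Proof.* Only $h_0,\dots,h_{k-1}$ affect the claim. We extend this sequence by repeating its last term, and denote its total variation by $V$. Below, $C$ denotes constants that depend only on $\Lambda$. We ignore the limits $\pm R$ until Step 5.

**Step 1: Notation and drop strategy.** Let $p_i=P_i-P_i^0$, and let $b_i[k]$ be the balance that bus $i$ computes from its own copies. We say that the bus *fires* at $k$ if $b_i[k]<0$. The *mass* of this firing is $h_k$. A firing adds $h_k$ to $p_i$, subtracts $h_k$ from each outgoing copy, and adds $\alpha_{li}h_k$ to each incoming copy. In addition, $p_i$ decreases by $ch_k$ whenever $p_i[k]>0$.

On the triangle, deliver forward packets only at multiples of $B$, and replies only one iteration later.

All leaves are treated identically, so they evolve identically. On a leaf line, let $1+w_k$ be the copy held by bus $3$, and let $1+z_k$ be the copy held by the leaf. Deliver forward packets only at times $0=k_0<k_1<\cdots$, and replies only at times $k_j+1$, where

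$$k_{j+1}=\begin{cases}k_j+3,&\text{if }z_{k_j+2}>0\text{ and the leaf fires at }k_j+1\text{ or at }k_j+2,\\ k_j+2,&\text{otherwise.}\end{cases}\tag{6}$$

This choice is determined by the iterates up to time $k_j+2$. It is admissible because $B\ge3$.

Let $u[k]\in\mathbb R^3$ collect the total firing masses of buses $1,2,3$ before iteration $k$. Define

$$M=\begin{pmatrix}1&0&1\\-1&1&0\\0&-1&-\alpha\end{pmatrix},\qquad Q=MM^\top=\begin{pmatrix}2&-1&-\alpha\\-1&2&-1\\-\alpha&-1&1+\alpha^2\end{pmatrix},\qquad v=\begin{pmatrix}1-2\eta/3\\1-\eta/3\\1\end{pmatrix}.$$

A direct computation gives

$$Qv=(0,0,\eta^2/3)^\top.\tag{7}$$

By (1), the mean flows on the triangle have changed by $-\frac12M^\top u[k]$. Therefore, for $i=1,2,3$,

$$b_i[k]=p_i[k]+\tfrac12(Qu[k])_i+\omega_i[k]-\mathbf 1_{\{i=3\}}(\eta+48w_k),\tag{8}$$

where $\omega_i$ accounts for the differences between the copies and the mean flows on the triangle.

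To compute $\omega_i$, put $u'=u[k]-u[k^*]$, with $k^*$ as in (2) for the endpoint in question. A triangle line $(i,j)$ contributes $\frac12(u_i'+\alpha_{ij}u_j')$ to $\omega_i$, and $\frac12\alpha_{ij}(u_i'+\alpha_{ij}u_j')$ to $\omega_j$. In particular, with $k^\circ=B\lfloor k/B\rfloor$,

$$\omega_i[k]\ge0,\qquad\omega_3[k]\ge\tfrac12\big(u_3[k]-u_3[k^\circ]\big).\tag{9}$$

We call a firing at iteration $k$ *exceptional* if it has one of the following types.

- (E1) It occurs at a bus with $p_i[k]<-h_k/2$.
- (E2) It occurs at bus $3$, and $w_k>-h_k/8$.
- (E3) It occurs at bus $3$, and $u_3[k+1]-u_3[k^\circ]<2\eta$.

Firings of type (E3) have mass at most $2\eta$ in each block of $B$ iterations.

Firings of type (E1) have total mass at most $V$ at each bus. To see this, consider $[-p_i-h/4]^+$, which is initially zero. With $h=h_k$ held fixed, the update of $p_i$ does not increase this quantity, because $p_i$ decreases only from positive values and by at most $h_k/4$. An (E1) firing reduces it by at least $h_k/4$. Replacing $h_k$ with $h_{k+1}$ increases it by at most $|h_{k+1}-h_k|/4$.

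**Step 2: Firings of type (E2) have total mass at most $CV$.** Call $[k_j,k_{j+1})$ the $j$th *epoch*, and set

$$m_j=\tfrac12(w_{k_j}+z_{k_j}),\qquad U_j=u_3[k_{j+1}]-u_3[k_j].$$

Let $W_j$ be the set of iterations in $[k_j-3,k_j+2]$, and let $\hat h_j=\max_{t\in W_j}h_t$. Epoch $j$ is *regular* if $j\ge1$, the leaves have no (E1) firing in $W_j$, and

$$h_t\ge\hat h_j/\min\{\Lambda,4/3\}\quad\text{for all }t\in W_j.$$

We have $\hat h_0\le V$. In any other irregular epoch, $\hat h_j$ is at most $C$ times either the variation of $h$ within $W_j$ or a leaf's (E1) mass within $W_j$. Each iteration belongs to at most three windows. Hence

$$\sum_{j\text{ irregular}}\hat h_j\le CV.\tag{10}$$

The subgradient increment of a leaf's copy is one of four moves:

| | leaf fires | leaf does not fire |
|---|---|---|
| $z_t\le0$ | *rise*: $+h_t$ | *rest*: $0$ |
| $z_t>0$ | *mixed*: $-(\Lambda-1)h_t$ | *fall*: $-\Lambda h_t$ |

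The leaf's balance is $p+z$, so a mixed move requires $p<0$.

Consider a regular epoch. A leaf firing at $t\in W_j$ gives $p[t+1]\ge h_t/2$, and also $p[t+2]\ge0$ if $t+1\in W_j$. It follows that a rise ending above zero is followed by a fall. It also follows that the move at $k_j$ is not mixed. Indeed, if the preceding epoch has length two, this is part of (6). If it has length three, the leaf fired at $k_j-2$ or $k_j-1$, so $p[k_j]\ge0$. Finally, every fall in $W_j$ is at least as large as every rise in $W_j$.

We claim that, in a regular epoch,

$$z_{k_{j+1}}\le m_j,\qquad\text{or}\qquad z_{k_{j+1}}\le0\ \text{ and }\ m_j\le-h_{k_j}/2.\tag{11}$$

To check this, shift time so that $k_j=0$. By (2), $z_1$ equals $m_j$ plus move $0$.

*Suppose that move $1$ is not a rise.* If move $0$ is not a rise either, then $z_2\le m_j$. If move $0$ is a rise and $z_1>0$, then move $1$ is a fall, and again $z_2\le m_j$. If move $0$ is a rise and $z_1\le0$, then $m_j\le-h_0$ and $z_2\le0$. The epoch has a third move only when $z_2>0$, and then $z_3\le z_2$. Thus (11) holds.

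*Suppose that move $1$ is a rise,* so that $z_1\le0$. If $z_2\le0$, the epoch ends at time $2$. Otherwise, move $2$ is a fall and the epoch ends with $z_3\le z_1$. In both cases, the final value is at most $\min\{0,z_2\}$. There are three possibilities for move $0$.

- If it is a rise, then $m_j\le-h_0$.
- If it is a fall, then $z_2\le m_j$.
- If it is a rest, then $z_1=m_j$. Either $z_2>0$ and $z_3\le m_j$, or $z_2\le0$ and $m_j\le-h_1\le-h_0/2$.

This proves (11).

The subgradient increments of $w$ are nonpositive, and (2) gives $w_{k_{j+1}}\le m_j-U_j$. In every epoch, we also have $z_{k_{j+1}}\le m_j+3\hat h_j$. Define $\Psi_j=[m_j+h_{k_j}/4]^+$. These two inequalities and (11) imply

$$\Psi_{j+1}\le[\Psi_j-U_j/2]^++\tfrac14|h_{k_{j+1}}-h_{k_j}|+\tfrac32\hat h_j\mathbf 1_{\{j\text{ irregular}\}}.$$

By (10), the last two terms sum to at most $CV$. Since $\Psi_0\le V$ and $\Psi_j\ge0$, we obtain

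$$\sum_j\min\{\Psi_j,U_j\}\le CV,\qquad\sum_{j\ge1}[\Psi_{j-1}-\Psi_j]^+\le CV.\tag{12}$$

Now suppose that a regular epoch $j$ contains an (E2) firing at time $k$. By (2), $w_k\le\max\{m_{j-1},m_j\}$. Both $k_{j-1}$ and $k_j$ lie in $W_j$, so

$$\max\{\Psi_{j-1},\Psi_j\}\ge\tfrac3{16}\hat h_j-\tfrac18\hat h_j\ge U_j/48.$$

Consequently, $U_j\le48\big(\min\{\Psi_j,U_j\}+[\Psi_{j-1}-\Psi_j]^+\big)$. In an irregular epoch, $U_j\le3\hat h_j$. Summing and using (10) and (12) completes this step.

**Step 3: The total firing mass grows slowly.** Define

$$\Phi_k=\max\{u_1[k]/v_1,\ u_2[k]/v_2,\ u_3[k]+4h_k\}.$$

We show that, with $h_k$ held fixed, a nonexceptional firing cannot raise its own term above $\Phi_k$. We omit the index $k$.

If bus $1$ makes such a firing, then (8) and (9) give $u_1<\frac12(u_2+\alpha u_3)+h/2$. Since $v_2+\alpha=2v_1$ and $\alpha\ge3/4$,

$$u_1+h\le\tfrac12\big(v_2\Phi+\alpha(\Phi-4h)\big)+\tfrac32h\le v_1\Phi.$$

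In the same way, for bus $2$,

$$u_2+h\le\tfrac12(v_1\Phi+\Phi-4h)+\tfrac32h\le v_2\Phi.$$

For bus $3$, suppose that $u_3+5h>\Phi$. By (7), $\frac12(Qu)_3\ge\frac12(1+\alpha^2)(u_3-\Phi)\ge-5h$. As the firing is not exceptional, (8) and (9) yield

$$b_3\ge-\tfrac h2-5h+\tfrac12\big(u_3[k]-u_3[k^\circ]\big)-\eta+6h=\tfrac12\big(u_3[k+1]-u_3[k^\circ]\big)-\eta\ge0.$$

This contradicts the assumption that bus $3$ fires.

An exceptional firing raises its term by at most $2h_k$, and a change of stepsize raises $\Phi$ by at most $4|h_{k+1}-h_k|$. Steps 1 and 2 therefore give

$$u_3[k]\le\Phi_k\le C_0V+4\eta\lceil k/B\rceil.\tag{13}$$

Under the conditions of the proposition, the right-hand side is at most $3/\eta$.

**Step 4: The error stays large.** Extend $v$ by setting $v_i=1$ at the leaves. Since $0<v_i\le1$, every point $(P,\phi)$ satisfies

$$F\ge c\gamma\sum_iv_i\big(p_i-b_i(P,\phi)\big).\tag{14}$$

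The leaf flows cancel in this sum. At $x[k]$, it equals

$$\eta-\tfrac12v^\top Qu[k]=\eta-\eta^2u_3[k]/6\ge\eta/2.$$

The same holds at all earlier iterates. The right-hand side of (14) is affine in $x$, so the bound extends to their convex combinations.

**Step 5: The limits $\pm R$ are never reached.** It suffices to bound all local variables by $C$ for as long as $u_3\le3/\eta$.

Every $p_i$ is at least $-1$. Also, $w,z\le2$ by induction. Indeed, the only positive subgradient increment is a rise, which leads to a value of at most $1$, or at most $w/2+1$ when an exchange starts.

For a triangle bus, $p_i+\frac12(Qu)_i$ increases only when that bus fires, and then by at most $2$. By (8), it is therefore bounded above by $C$. Since $p_i\ge-1$ and $v^\top Qu\ge0$, both $|p_i|$ and $|(Qu)_i|$ are at most $C$. By (7) and the invertibility of the leading $2\times2$ block of $Q$, we get $\|u-u_3v\|\le C$. As $\|M^\top v\|\le\eta$, the mean flows on the triangle are bounded.

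By (8), a triangle bus fires only if $\omega_i\le C$. For each incident triangle line, $\omega_i$ is at least a quarter of the bus's firing mass since $k^*$. Thus (2) bounds its copies as well.

Finally, a subgradient step lowers $w$ or $z$ only when that copy is positive or, in the case of $w$, when bus $3$ fires. By (8), the copy is then at least $-C$. Each step has size at most $1+\Lambda$, and an exchange replaces a copy with $m_j$ plus at most two of its own steps. Let $A=C+4(1+\Lambda)$. Since

$$-(A+C)/2-2(1+\Lambda)=-A,$$

induction gives $w,z\ge-A$. A leaf fires only if $p<-z\le A$, so its injection is bounded too. □

In this family of instances, $D$ and $G$ are bounded independently of $\eta$. Taking $\eta=4\epsilon/(c\gamma)$, Propositions 1 and 2 show that the best worst-case iteration count among bounded nonincreasing rules is $\Theta(B/\epsilon^2)$. The same order persists if $o(1/\epsilon)$ restarts are allowed.

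### 3.3. Radial and Lossless Networks

We now show that the lossy loop is responsible for this behavior. Let $\mathcal S$ be the family of all intersections of the hyperplanes $a_r^\perp$, including $\mathbb R^d$. Let $\Pi_S$ be the orthogonal projection onto $S$, and define

$$\sigma=\min\{\|\Pi_Sa_r\|:\ S\in\mathcal S,\ \Pi_Sa_r\ne0\},\qquad K=(3/\sigma)^d.$$

These quantities depend only on the graph and the gains.

We use the following facts about the subgradient flow $\dot{\hat x}\in-\partial F(\hat x)$ [16]. It has an absolutely continuous solution from every initial point, and $F$ is nonincreasing along it. Integrating $\frac{d}{dt}\frac12\|\hat x-z\|^2\le F(z)-F(\hat x)$ then gives

$$F(\hat x(\theta))\le F(z)+\frac{\|\hat x(0)-z\|^2}{2\theta}\qquad\text{for all }z\text{ and }\theta>0.\tag{15}$$

The function $W$ in the next proof is adapted from the analysis of polyhedral hysteresis operators in [15].

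**Lemma 1.** *Let $\xi>0$. Suppose that $x(\cdot)$ is absolutely continuous and that, almost everywhere,*

$$\dot x=-\sum_ry_ra_r,\qquad y_r\in\partial\psi_r(a_r^\top x+\xi_r),\qquad|\xi_r|\le\xi.$$

*If $\hat x$ is the subgradient flow with $\hat x(0)=x(0)$, then $\|x(t)-\hat x(t)\|\le K\xi$ for all $t$.*

*Proof.* Set $\rho_0=0$ and $\rho_{j+1}=2(\rho_j+\xi)/\sigma$, so that $\rho_d\le K\xi$. For $e=x-\hat x$, define

$$W(e)=\max_{S\in\mathcal S}\big(\|\Pi_Se\|^2+\rho_{\operatorname{codim}S}^2\big).$$

Let $S$ attain the maximum, and let $j$ be its codimension. Comparing $S$ with $\mathbb R^d$ gives $\|e-\Pi_Se\|\le\rho_j$. If $\Pi_Sa_r\ne0$, comparing $S$ with $S\cap a_r^\perp$ gives

$$(a_r^\top\Pi_Se)^2\ge\sigma^2(\rho_{j+1}^2-\rho_j^2)>(\rho_j+\xi)^2.$$

In that case, $a_r^\top e+\xi_r$ has the same strict sign as $a_r^\top\Pi_Se$.

Write $\dot{\hat x}=-\sum_r\hat y_ra_r$ with $\hat y_r\in\partial\psi_r(a_r^\top\hat x)$. Monotonicity of $\partial\psi_r$ implies $(y_r-\hat y_r)\,a_r^\top\Pi_Se\ge0$. This also holds trivially if $\Pi_Sa_r=0$. Hence, almost everywhere,

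$$\frac d{dt}W(e)=-2\sum_r(y_r-\hat y_r)\,a_r^\top\Pi_Se\le0.$$

It follows that $\|e\|^2\le W(e)\le W(0)\le\rho_d^2$. □

**Proposition 3.** *Let $T=2^JB$ for an integer $J\ge1$, and let*

$$s[k]=\frac1{\gamma B}\Big(1-\frac kT\Big)^2,\qquad0\le k<T.$$

*For all Lipschitz convex costs and every admissible pattern of packet drops,*

$$F(x[T])-F^*\le\gamma\,(4D^2+65A^2)\,\frac BT,\qquad A:=\frac{25KG}\gamma.$$

*If the network is radial or lossless, then $K\le(5d/\underline\alpha^{\delta})^d$.*

*Proof.* Let $T_j=T/2^j$. For $0\le j<J$, let phase $j$ consist of the iterations $T-T_j\le k<T-T_{j+1}$. Interpolate the iterates linearly, assigning duration $s[k]$ to iteration $k$. The duration of phase $j$ is

$$\theta_j\ge8^{-j-1}\,T/(\gamma B).$$

Since $T_j+3B\le\frac52T_j$, the right-hand side of (5) is at most $25(G/\gamma)4^{-j}$ throughout this phase.

Let $z_j$ be the point reached by the subgradient flow from $x[T-T_j]$ after time $\theta_j$. By Lemma 1,

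$$\|x[T-T_{j+1}]-z_j\|\le A4^{-j}.$$

Apply (15) to phase $0$ with $z$ a minimizer, and to phase $j+1$ with $z=z_j$. This gives

$$F(z_0)\le F^*+4D^2\,\frac{\gamma B}T,\qquad F(z_{j+1})\le F(z_j)+32A^2\,2^{-j}\,\frac{\gamma B}T.$$

Therefore, $F(z_{J-1})-F^*\le\gamma(4D^2+64A^2)B/T$.

The last $B$ iterations move $x$ by at most $(G/\gamma)(B/T)^2$. Thus $\|x[T]-z_{J-1}\|\le5A(B/T)^2$. Since $F$ is $G$-Lipschitz and $5G\le\gamma A$, the first claim follows.

For the second claim, begin with a lossless network in the coordinates $(P,\phi)$. The linear functions in (3) are the coordinates and the balances, and their coefficient rows form a totally unimodular matrix. If a row $a$ is outside the span of some other rows, there is consequently a $\{0,\pm1\}$-vector $y$ orthogonal to those rows with $|a^\top y|\ge1$. The distance from $a/\|a\|$ to their span is then at least $1/d$.

On a radial or lossless network, there are numbers $\pi_i>0$ with $\pi_i=\alpha_{ij}\pi_j$ on every line, and $\max_i\pi_i/\min_i\pi_i\le\underline\alpha^{-\delta}$. In the variables $\pi_iP_i$ and $\pi_i\phi_{ij}$, the functions $\pi_ib_i$ are lossless balances. Up to normalization, the vectors $a_r$ are thus the images of the lossless rows under a diagonal matrix with condition number at most $\sqrt2\,\underline\alpha^{-\delta}$. Hence $\sigma\ge\underline\alpha^\delta/(\sqrt2\,d)$, which gives the bound on $K$. □

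The rate estimate uses only (3)–(5). It therefore also holds for the two-sided penalty $\gamma|b_i|$ of [1]. With $B=1$, it holds for the ordinary subgradient method on any Lipschitz function of the form (3) that has a minimizer.

Proposition 3 applies to each fixed lossy meshed network as well. However, Proposition 2 shows that its constant cannot be uniform in the gains. On the graph of Section 3.2, any valid constant must grow at least like $1/\eta$ as $\eta\downarrow0$, although it is finite at $\eta=0$.

## 4. Two-Bus Example

In this section, we show that the order $B/\epsilon$ in Proposition 3 cannot be improved by bounded stepsizes, whatever their variation.

Consider one lossless line $(1,2)$, with all limits equal to $\pm20$ and all variables initially zero. For $c\in(0,1/4]$ and $\eta\in(0,1/28]$, let

$$f_1=c\gamma[P_1+9]^+,\qquad f_2=(1+\eta)c\gamma[P_2+1]^+.$$

Deliver forward packets only at multiples of $B\ge3$, and replies only one iteration later.

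**Proposition 4.** *For every bounded stepsize sequence, $F(x[k])-F^*\ge c\gamma\eta/2$ for all $k\le B/(28\eta)$.*

*Proof.* Let $w$ and $z$ be the copies held by buses $1$ and $2$. As long as no limit is reached, (1) and (2) give $w\le\phi\le z$. Exchanges thus only raise $w$ and lower $z$. The costs lower the injections only above their kinks, so $P_1\ge-10$ and $P_2\ge-2$. Bus $1$ fires only if $w>P_1$, and bus $2$ fires only if $z<-P_2$. By induction,

$$-11\le w\le\phi\le z\le3,\qquad-10\le P_1\le4,\qquad-2\le P_2\le12,$$

and no limit is ever reached.

Let $Y=P_1-P_2+2\phi$. Firings leave $Y$ unchanged, so

$$Y_{k+1}-Y_k=ch_k\big((1+\eta)\mathbf 1_{\{P_2>-1\}}-\mathbf 1_{\{P_1>-9\}}\big).$$

If $P_1\le-9$, then $Y_k\le-1$ and $Y_{k+1}\le0$. In all cases, therefore,

$$[Y_{k+1}]^+\le[Y_k]^++\eta\,ch_k\mathbf 1_{\{P_2>-1\}}.$$

By (2), the firing mass of bus $2$ between consecutive multiples of $B$ is at most $14$. Since $P_2$ ranges over an interval of length $14$, the terms $ch_k\mathbf 1_{\{P_2>-1\}}$ sum to at most $28$ over such a block. Hence $Y_k\le28\eta\lceil k/B\rceil\le2$.

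The point $\phi=P_1=-P_2=1$ shows that $F^*\le10c\gamma$. Bound each cost below by its increasing affine piece, and substitute $P_1=b_1+\phi$ and $P_2=b_2-\phi$. Using $Y=b_1-b_2+4\phi$, we obtain

$$F-F^*\ge c\gamma\big(\eta(1-\phi)+|b_1|+|b_2|\big)\ge c\gamma\eta\,(1-Y/4)\ge c\gamma\eta/2.\qquad\square$$

## 5. Conclusion

We have shown that one line with a loss of order $\epsilon$, placed on a loop of a fixed graph, can force the algorithm of [1] to take $\Omega(B/\epsilon^2)$ iterations. This holds under worst-case drops with $B\ge3$, for every bounded stepsize rule whose variation is at most a small multiple of $1/\epsilon$. On radial and lossless networks, a quadratic schedule that measures no imbalance attains $O(B/\epsilon)$, and a two-bus example shows that this order is optimal among bounded rules.

Our lower bounds concern the iteration of [1] with its one-sided penalty. They do not apply to methods that change the update, for example by maintaining prices. We leave open whether rules of larger variation can attain $O(B/\epsilon)$ uniformly in the gains, and whether the constant in Proposition 3 can be made polynomial in the size of a radial network.
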